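# The Exact Sample Complexity of the Generalized MMD over Lipschitz Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized maximum mean discrepancy (GMMD) compares distributions on different spaces by optimizing a pair of low-distortion maps under MMD penalties. For Lipschitz maps and Lipschitz kernels in dimension $d\ge3$, its plug-in estimator is known to converge at rate $n^{-1/(2d)}$. This is the square root of the Wasserstein rate, and it comes from a uniform bound that appears wasteful. We show that it is exact: for the Laplace kernel, no estimator improves on it by more than a constant factor. More generally, the minimax rate for Matérn kernels of order $\alpha\in(0,1)$ is $n^{-\alpha/d}$, with no logarithmic correction, for all positive penalty weights and Lipschitz radii. The same rate governs learning the maps. The proof constructs distributions on which every near-optimal Lipschitz map must decode a recursive secret sharing scheme.

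## 1 Introduction

Matching distributions across spaces calls for a measure of discrepancy, together with maps that extend to unseen data. Zhang, Mroueh, Goldfeld and Sriperumbudur (2021) introduced GMMD to provide both. It replaces the coupling in the Gromov-Wasserstein (GW) distance by two maps, and enforces their pushforward constraints through maximum mean discrepancies (MMDs). For Lipschitz maps between subsets of $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$ with $d_x,d_y>2$, and for Lipschitz kernels, their Corollary 1 bounds the plug-in error from $n$ and $m$ samples by
$$O\big(n^{-1/(2d_x)}+m^{-1/(2d_y)}\big).\tag{1}$$
They leave sharper statistical bounds as a direction for future work.

There are several reasons to expect an improvement. For fixed maps, the objective can be estimated at the parametric rate. The GW distance itself converges much faster than (1). Moreover, (1) controls all Lipschitz maps at once, while the value depends only on the best ones, and nothing in the objective visibly forces these to oscillate at the sampling scale. We show that (1) is nevertheless optimal.

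Our contributions are the following:

- In Section 3 we determine, up to constants, the minimax rate for estimating GMMD with Matérn-type kernels. For Laplace kernels it equals (1), in every pair of dimensions for which (1) was stated.
- We show that the same rate is optimal for the excess loss of learned maps, which limits how well they can generalize.
- In Section 4 we construct the underlying example. It consists of two families of distributions that $n$ samples cannot distinguish. Members of the first can be pushed exactly onto a known target by a Lipschitz map, while all Lipschitz images of members of the second stay at distance of order $n^{-\alpha/d_x}$ or more from it.

## 2 Background and Preliminaries

### 2.1 Notations

Throughout, $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ are compact sets with nonempty interior, and $d_x,d_y\ge3$. We place each origin at an interior point. The open Euclidean ball is $B(x,r)$, the pushforward of $P$ by $f$ is $f_\sharp P$, and $\mathsf W_1$ is the 1-Wasserstein distance. The empirical measures of independent samples from $P$ and $Q$ are $P_n$ and $Q_m$.

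Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the spaces, kernels, Lipschitz radii and penalty weights.

### 2.2 Generalized MMD

A kernel $k_\mathcal Y$ with reproducing kernel Hilbert space $\mathcal H_\mathcal Y$ defines
$$\mathsf{MMD}_\mathcal Y(\nu,\nu'):=\Big\|\int k_\mathcal Y(y,\cdot)\,d(\nu-\nu')(y)\Big\|_{\mathcal H_\mathcal Y},$$
and likewise on $\mathcal X$. For independent $X,X'\sim P$ and $Y,Y'\sim Q$, the distortion of $f:\mathcal X\to\mathcal Y$ and $g:\mathcal Y\to\mathcal X$ is
$$\begin{aligned}\Delta(f,g;P,Q):={}&\mathbb E\big|\|X-X'\|-\|f(X)-f(X')\|\big|+\mathbb E\big|\|g(Y)-g(Y')\|-\|Y-Y'\|\big|\\&+\mathbb E\big|\|X-g(Y)\|-\|f(X)-Y\|\big|.\end{aligned}$$

**Definition 1 (GMMD; Zhang et al., 2021).** Fix $\lambda_x,\lambda_y,L_\mathcal F,L_\mathcal G>0$. Let $\mathcal F$ be the class of $L_\mathcal F$-Lipschitz maps $\mathcal X\to\mathcal Y$, and $\mathcal G$ the class of $L_\mathcal G$-Lipschitz maps $\mathcal Y\to\mathcal X$. Set
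$$\mathcal L_{P,Q}(f,g):=\Delta(f,g;P,Q)+\lambda_x\mathsf{MMD}_\mathcal X(P,g_\sharp Q)+\lambda_y\mathsf{MMD}_\mathcal Y(f_\sharp P,Q).$$
The GMMD is $\mathsf{UD}(P\|Q):=\inf_{f\in\mathcal F,\,g\in\mathcal G}\mathcal L_{P,Q}(f,g)$.

### 2.3 Kernels of Order $\alpha$

**Definition 2 (Order of a kernel).** The kernel $k_\mathcal Y$ has order $\alpha\in(0,1)$ if, for some constant $A$:

- **(K1)** $\|k_\mathcal Y(y,\cdot)-k_\mathcal Y(y',\cdot)\|_{\mathcal H_\mathcal Y}\le A\|y-y'\|^\alpha$ for all $y,y'\in\mathcal Y$.
- **(K2)** For every $y\in\mathbb R^{d_y}$ and $0<r\le\mathsf{diam}(\mathcal Y)$, some $\phi\in\mathcal H_\mathcal Y$ satisfies $\mathbb 1_{B(y,r)}\le\phi\le\mathbb 1_{B(y,2r)}$ on $\mathcal Y$ and $\|\phi\|_{\mathcal H_\mathcal Y}\le Ar^{-\alpha}$.

The definition on $\mathcal X$ is analogous. We use (K2) only through the inequality
$$\nu'\big(B(y,r)\big)\le\nu\big(B(y,2r)\big)+Ar^{-\alpha}\,\mathsf{MMD}_\mathcal Y(\nu,\nu').\tag{2}$$

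**Remark 1 (Matérn and Laplace kernels).** Suppose a translation invariant kernel on $\mathbb R^d$ has spectral density comparable to $(1+\|\zeta\|^2)^{-d/2-\alpha}$. Integrating $1-\cos\langle\zeta,y-y'\rangle$ against this density gives (K1). Its Hilbert space is the Sobolev space $H^{d/2+\alpha}$ (Wendland, 2005, Chapter 10), in which a smooth bump rescaled to radius $r\lesssim1$ has norm $O(r^{-\alpha})$. This gives (K2). In particular, the Laplace kernel $e^{-\|y-y'\|}$, which is Lipschitz and characteristic, has order $1/2$.

## 3 Minimax Rates for GMMD

### 3.1 Estimating the Divergence

We first record an upper bound, which is a routine extension of Lemma 4 of Zhang et al. (2021). The proof is in Appendix A.1.

**Proposition 1 (Uniform bound).** If $k_\mathcal X$ and $k_\mathcal Y$ satisfy (K1) with exponents $\alpha_x,\alpha_y\in(0,1]$, then
$$\mathbb E\sup_{f\in\mathcal F,\,g\in\mathcal G}\big|\mathcal L_{P_n,Q_m}(f,g)-\mathcal L_{P,Q}(f,g)\big|\lesssim n^{-\alpha_y/d_x}+m^{-\alpha_x/d_y}.$$

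Our main result is a matching lower bound for all estimators.

**Theorem 1 (Minimax rate).** Let $k_\mathcal X$ and $k_\mathcal Y$ have orders $\alpha_x,\alpha_y\in(0,1)$. For all sufficiently large $n$ and $m$,
$$\inf_{\widehat U}\ \sup_{P,Q}\ \mathbb E\big|\widehat U-\mathsf{UD}(P\|Q)\big|\ \asymp\ n^{-\alpha_y/d_x}+m^{-\alpha_x/d_y}.$$
The infimum is over all estimators based on the two samples, and the supremum is over Borel probability measures on $\mathcal X$ and $\mathcal Y$. The plug-in estimator attains this rate. The lower bound of order $n^{-\alpha_y/d_x}$ persists when $Q$ is known and $P$ has a Lebesgue density bounded by a suitable constant.

Appendix A.2 deduces the theorem from the construction in Section 4. Taking Laplace kernels shows that (1) cannot be improved.

**Remark 2 (Comparison with GW).** The plug-in estimator of the 1-GW distance has error $O\big((n\wedge m)^{-1/(d_x\wedge d_y)}\big)$ in these dimensions (Leung et al., 2026, Theorem 1.1). Thus $O(\varepsilon^{-(d_x\wedge d_y)})$ samples suffice for accuracy $\varepsilon$. With Laplace kernels, GMMD needs a total of order $\varepsilon^{-2(d_x\vee d_y)}$. The exponent doubles, and the larger dimension replaces the smaller.

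**Remark 3 (What does improve the rate).** Gaussian kernels satisfy (K1) with exponent 1, so Proposition 1 gives $n^{-1/d_x}+m^{-1/d_y}$ for them. The same bound holds for all Lipschitz kernels if the two MMD penalties are squared, because the objective is then Lipschitz in $\mathsf W_1$. We do not claim that these faster bounds are sharp.

### 3.2 Learning the Maps

The maps produced by GMMD are meant to be applied to new data, where their quality is measured by the population loss. The following is proved in Appendix A.3.

**Corollary 1 (Excess loss).** Under the assumptions of Theorem 1, for all sufficiently large $n$ and $m$,
$$\inf_{(\hat f,\hat g)}\ \sup_{P,Q}\ \mathbb E\big[\mathcal L_{P,Q}(\hat f,\hat g)-\mathsf{UD}(P\|Q)\big]\asymp n^{-\alpha_y/d_x}+m^{-\alpha_x/d_y},$$
where the infimum is over learning rules with values in $\mathcal F\times\mathcal G$.

### 3.3 Relation to Past Works

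**Kernel discrepancies.** With no optimization over maps, the minimax rate for MMD is parametric (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). Upper bounds that are uniform over classes of maps appear in Zhang et al. (2021), Hur et al. (2021), and Ni and Huo (2024). For comparisons between MMD and Wasserstein distances, see Vayer and Gribonval (2021). We know of no earlier lower bound for GMMD beyond the parametric rate.

**Transport distances.** Zhang et al. (2024) and Leung et al. (2026) determine plug-in rates for GW distances. Lower bounds against all estimators are given for Wasserstein distances by Niles-Weed and Rigollet (2022), for Hölder integral probability metrics by Liang (2019), and for Wasserstein and GW distances by Kato and Wang (2026). In high dimensions these lose logarithmic factors. Like them, we use two fuzzy hypotheses (Tsybakov, 2009). Our priors come from a code, which avoids that loss.

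**Secret sharing.** Hiding a value in a random polynomial is due to Shamir (1979), and concatenation of codes to Forney (1966). Ben-Eliezer et al. (2019) iterate polynomial secret sharing to prove lower bounds in property testing. The code in Section 4.1 builds on these ideas. The new step is to realize its constraints by Lipschitz maps between Euclidean spaces, losing only constant factors in volume and in MMD.

## 4 Hard Instances: Lipschitz Maps as Decoders

From now on, write $d=d_x$ and $\alpha=\alpha_y$.

**Proposition 2 (Indistinguishable pushforward problems).** Under the assumptions of Theorem 1, let $\sigma>0$ be sufficiently small and $n$ sufficiently large. There exist a scale $h\asymp\sigma n^{-1/d}$, a finitely supported distribution $Q$, a distribution $\bar P$, and random distributions $P^0,P^1$ taking finitely many values, with the following properties. All constants are independent of $\sigma$ and $n$.

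1. Every value of $P^0$ satisfies $f_\sharp P^0=Q$ for some $f\in\mathcal F$.
2. Every value of $P^1$ satisfies $\mathsf{MMD}_\mathcal Y(f_\sharp P^1,Q)\gtrsim h^\alpha$ for all $f\in\mathcal F$.
3. The mixtures $\mathbb E[(P^0)^{\otimes n}]$ and $\mathbb E[(P^1)^{\otimes n}]$ are within $1/4$ in total variation.
4. All supports lie within $O(\sigma)$ of the origin, the densities of $P^0,P^1$ are $O(\sigma^{-d})$, and $\int\|y\|\,dQ(y)\lesssim\sigma^{1-\alpha}h^\alpha$.
5. For $b=0,1$, we have $\mathsf W_1(P^b,\bar P)\lesssim h$ and $\mathbb E\,\mathsf{MMD}_\mathcal X(P^b,\bar P)\lesssim n^{-1/2}$.

The support of $P^b$ consists of connected regions separated by empty gaps. Since $Q$ is discrete, a good map must be nearly constant on most regions, and so assigns them labels. The gap widths force neighboring labels to obey the rules of a code. Breaking a rule at a coarse scale is expensive in MMD, so the coarse regions can carry very little mass. This keeps the first moment of $Q$ small, which prevents the distortion term from masking the difference between items 1 and 2.

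We describe the construction here and verify it in Appendix A.5.

### 4.1 A Code on a Tree

Let $q=2^{30}$ and $p=(4q)^{-3d}$. Choose powers of two $q_1,\dots,q_J\ge q$ such that $q_1=q_J=q$, consecutive terms differ by a factor of at most 2, no value occurs more than three times, and
$$n/p\ \le\ N:=\prod_jq_j^d\ \le\ q^dn/p.$$
This is possible for large $n$. Indeed, take the exponents $30,31,\dots,E,\dots,31,30$ and repeat at most two entries of distinct values. As $E$ varies, the attainable sums have gaps of at most 30. Note that $\sum_j1/q_j\le6/q$.

Let $\mathbb F_j$ be the field with $q_j$ elements. Consider a tree with its root at level $J$ and its $N$ leaves at level 0, in which the children of a node at level $j$ are indexed by $\mathbb F_j^d$. An edge has the level of its upper endpoint. Let $N_j$ be the number of nodes at level $j$, and let $i(v)$ be the first coordinate of the index of $v$. A *group* is a maximal set of siblings with the same $i(v)$.

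A node $u$ at level $j\ge1$ is labeled by an element $\pi_u$ of $\Sigma_j$, the set of polynomials of degree at most 2 over $\mathbb F_j$. Leaves are labeled by elements of $\Sigma_0:=\mathbb F_1$. The *share* of a child $v$ of $u$, and of its group, is $\pi_u(i(v))$.

For $1\le j<J$, fix an injection $\iota_j$ from $\mathbb F_{j+1}$ into the $q_j^2$ elements of $\Sigma_j$ with zero constant term. An edge $(u,v)$ with $v$ at level $j$ is *satisfied* if
$$\pi_v-\iota_j\big(\pi_u(i(v))\big)\text{ is constant}\quad(j\ge1),\qquad\qquad\pi_v=\pi_u(i(v))\quad(j=0).$$
On a satisfied edge, the label of the child determines its share.

For $b\in\{0,1\}$, we define a random labeling $\pi^b$ that satisfies all edges. The root receives the constant polynomial $b$. For each group $G$ at level $1\le j<J$, fix a map $\chi:G\to\mathbb F_j$ that takes all values equally often. It exists because $q_j$ divides $|G|=q_{j+1}^{d-1}$. Draw independent uniform keys $U_G\in\mathbb F_j$, and set
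$$\pi_v^b:=\iota_j\big(\pi_u^b(i(v))\big)+U_G+\chi(v),\qquad v\in G,$$
where $u$ is the parent of $v$. The leaves receive their shares, which form a *word* $\omega^b\in\mathbb F_1^N$.

**Lemma 1 (Properties of the code).**

- **(a)** At each level, the number of edges with a given triple $(\pi_u^0,i(v),\pi_v^0)$ is nonrandom.
- **(b)** Fix a value of $\omega^1$. Suppose a subtree containing the root is labeled so that the root has label 0, all its edges are satisfied, and each of its level-0 nodes $v$ has label $\omega_v^1$. Then it has at most $N/8$ nodes at level 0.
- **(c)** Let $S$ be an independent, uniformly random set of leaves of a fixed size at most $pN$. The laws of $(S,\omega^0|_S)$ and $(S,\omega^1|_S)$ are within $1/4$ in total variation.
- **(d)** Each letter $\omega_v^b$ is uniform, and it is independent of $\omega_{v'}^b$ for all but at most $(2q)^{2d}$ leaves $v'$.

The proof is in Appendix A.4.

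### 4.2 From Words to Distributions

Rescaling $\mathcal X$ affects only the constants in Proposition 2, so we take $L_\mathcal F=1$ for the construction. We associate a distribution $P_\omega$ with every word $\omega$.

**Scales.** Put $h_j:=\sigma/\prod_{i>j}q_i$, so that $h_J=\sigma$ and $h:=h_0=\sigma N^{-1/d}$. For $1\le j\le J$, define
$$\beta_j:=h_jq_j^{-12},\qquad\tau_j:=\beta_jq_j^{-6},\qquad s_j:=q_j^3\beta_j,\qquad K_j:=2q_j^6.$$
These are a lattice spacing, a tolerance, a step height and a number of steps. The ratio $\beta_{j+1}/\beta_j$ belongs to $\{2^{-11}q_j,\,q_j,\,2^{11}q_j\}$, so it is an integer in $[2,q_j^2]$. With $\tau_{J+1}:=\tau_J$, it follows that
$$\max(\tau_j,\tau_{j+1})\le\beta_jq_j^{-3}/4.\tag{3}$$
Finally, set $z_0:=0$ and $z_j:=z_{j-1}+K_js_j$. Since $K_js_j=2h_jq_j^{-3}$, we have $z_j\le h_j/2$.

**Cores.** Each node $u$ at level $j$ has a closed cube $C_u$ of side $\ell_j$. The root cube is centered at the origin and has side $\ell_J=\sigma$. Divide $C_u$ into $q_j^d$ equal cells, one per child. The cell of a child $v$ contains concentric cubes $C_v\subset C_v^+$ with respective sides
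$$\ell_{j-1}:=\Big(1-\frac1{q_j}\Big)\frac{\ell_j}{q_j}\qquad\text{and}\qquad\Big(1-\frac1{2q_j}\Big)\frac{\ell_j}{q_j}.$$
Then $h_j/2\le\ell_j\le h_j$. The *core* of $u$ is $C_u$ with the interiors of its children's cubes $C_v^+$ removed. The core of a leaf is its whole cube.

**Rings and moats.** Give each edge $(u,v)$ of level $j$ a *type* $\theta\in\{0,\dots,q_j^2-1\}$. Under a fixed injective encoding, the type records $i(v)$ if $j\ge2$, and the pair $(i(v),\omega_v)$ if $j=1$.

The edge has regions $\Pi_0,\dots,\Pi_{K_j}$, each with an assigned *height*:

- $\Pi_0$ is the core of $u$, with height $z_j$.
- For $0<t<K_j$, $\Pi_t$ is a *ring*, with height $z_j-ts_j+\theta\beta_j$.
- $\Pi_{K_j}$ is the core of $v$, with height $z_{j-1}$.

The drop in height from $\Pi_{t-1}$ to $\Pi_t$ is a number $D_t\in[s_j/2,3s_j/2]$. The rings are closed concentric cubical shells of equal thickness, listed from the outside in. They alternate with open shells, called *moats*, to fill the space between $\partial C_v^+$ and $C_v$. The moat between $\Pi_{t-1}$ and $\Pi_t$ has width $(D_t^2+\beta_j^2)^{1/2}$.

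There is room for this. The available thickness is $\ell_j/(4q_j^2)\ge h_j/(8q_j^2)$, and the moats use at most $2K_js_j=4h_jq_j^{-3}$. Hence each ring has thickness at least $\beta_j$.

Cores and rings are called *plateaus*. We assign level $j$ to $\Pi_1,\dots,\Pi_{K_j}$, and level $J$ to the root core. They have two properties that we use repeatedly.

- **(P1)** A plateau of level $j$ is connected, lies in a cube of side $h_j$, and is a union of cubes of side $\beta_j$.
- **(P2)** The height of a ring determines $(j,t,\theta)$ and is not the height of any core. The height of a plateau of level $j$ is at least $\beta_j$ away from every other possible height.

For (P2), note that $\theta\beta_j<s_j$, and that all heights in $[z_{j-1},z_j]$ lie in $z_{j-1}+\beta_j\mathbb Z$. For $j\ge2$, the next height below $z_{j-1}$ is at distance at least $s_{j-1}/2\ge\beta_j$.

We add one more region, the *anchor*. It is a closed ball of radius $\beta_J/8$ at distance $\sigma$ from the root cube.

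**Masses.** Let $\kappa:=20(d_x+d_y+1)$ and
$$w_j:=Z^{-1}q_j^\kappa(h/h_j)^\alpha,\qquad\text{with $Z$ chosen so that}\quad\sum_jK_jw_j+2w_J=1.$$
The root core and the anchor each receive mass $w_J$. Every other plateau of level $j$ receives mass $w_j/N_{j-1}$. Spreading each mass uniformly over its region defines $P_\omega$. We set $P^b:=P_{\omega^b}$.

### 4.3 The Target

For $1\le j<J$, fix a bijection $\xi_j:\Sigma_j\to2\beta_{j+1}\{0,\dots,q_j^3-1\}$. Let $\xi_0$ and $\xi_J$ be identically zero. For an edge $(u,v)$ of level $j$, both
$$a:=\xi_j(\pi_u^0)\qquad\text{and}\qquad a':=\xi_{j-1}(\pi_v^0)$$
lie in $2\beta_j\mathbb Z\cap[0,q_j^6\beta_j]$.

Define a planar walk $\gamma(0),\dots,\gamma(K_j)$ as follows. It starts at $(a,a)$ and moves its second coordinate toward $a'$ by $\beta_j$ per step. It waits at $(a,a')$ until time $K_j/2$. It then moves its first coordinate in the same way, and waits at $(a',a')$.

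The *planted map* $f^\star$ sends $\Pi_t$ to the point
$$\big(\text{height of }\Pi_t,\ \gamma(t),\ 0,\dots,0\big)\in\mathbb R^{d_y}.$$
All edges at a node give its core the same value, and leaf cores are sent to 0. The anchor is sent to $y_\star:=(z_J+\sigma)e_1$.

We define $Q:=f^\star_\sharp P^0$, and write $T$ for its support. The value of $f^\star$ on $\Pi_t$ depends only on $j$, $t$ and $(\pi_u^0,i(v),\pi_v^0)$. By Lemma 1(a), $Q$ is therefore nonrandom.

## 5 Conclusion

We determined the minimax rate for GMMD over Lipschitz maps with kernels of order $\alpha\in(0,1)$, both for its value and for its maps. In particular, the bound of Zhang et al. (2021) is optimal under their assumptions, and a faster rate requires changing the kernel, the penalty, the class of maps or the class of distributions. The result concerns the worst case: the hard instances depend on $n$, and our constants are far from practical. Sharp rates for Gaussian kernels, and for spaces of dimension one or two, are not settled here.

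## A Proofs

### A.1 Proof of Proposition 1

The integrands in $\Delta$ are Lipschitz in each variable, uniformly over $f$ and $g$. Replacing $(P,Q)$ by $(P_n,Q_m)$ therefore changes $\Delta$ by $O(\mathsf W_1(P_n,P)+\mathsf W_1(Q_m,Q))$.

Integrating (K1) against an optimal coupling and applying Jensen's inequality gives
$$\mathsf{MMD}_\mathcal Y(f_\sharp P_n,f_\sharp P)\le A\big(L_\mathcal F\mathsf W_1(P_n,P)\big)^{\alpha_y},$$
and similarly for $g$. By the triangle inequality, the remaining errors are multiples of $\mathsf{MMD}_\mathcal X(P_n,P)$ and $\mathsf{MMD}_\mathcal Y(Q_m,Q)$. Their expectations are $O(n^{-1/2})$ and $O(m^{-1/2})$, since the kernels are bounded.

The claim follows from $\mathbb E\,\mathsf W_1(P_n,P)\lesssim n^{-1/d_x}$, valid for $d_x\ge3$ (Fournier and Guillin, 2015, Theorem 1), and its analogue for $Q$. ∎

### A.2 Proof of Theorem 1

The upper bound follows from Proposition 1. By symmetry, it suffices to prove the lower bound $n^{-\alpha/d}$ with $Q$ known. Take the distributions from Proposition 2, and set
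$$M:=\int\|y\|\,dQ(y),\qquad V(P):=\inf_{g\in\mathcal G}\big\{\Delta(0,g;P,Q)+\lambda_x\mathsf{MMD}_\mathcal X(P,g_\sharp Q)\big\}.$$
The triangle inequality gives
$$|\Delta(f,g;P,Q)-\Delta(0,g;P,Q)|\le3\int\|f\|\,dP.\tag{4}$$
By item 1, we obtain $\mathsf{UD}(P^0\|Q)\le V(P^0)+3M$.

*Step 1 – Distortion cannot offset the penalty.* Let $(f,g)$ minimize $\mathcal L_{P^1,Q}$. A minimizer exists by the Arzelà–Ascoli theorem. Write $\nu=f_\sharp P^1$ and $\epsilon=\mathsf{MMD}_\mathcal Y(\nu,Q)$. By item 4 and (K1),
$$\lambda_y\epsilon\le\mathcal L_{P^1,Q}(0,0)\lesssim\sigma^{\alpha_x\wedge\alpha_y}.$$
For $0<t\le\mathsf{diam}(\mathcal Y)$, inequality (2) yields
$$\nu(\|y\|\ge2t)\le Q(\|y\|\ge t)+At^{-\alpha}\epsilon.\tag{5}$$

Fix $0<R\le\mathsf{diam}(\mathcal Y)$ with $2AR^{1-\alpha}/(1-\alpha)\le\lambda_y/6$. For small $\sigma$, the right side of (5) at $t=R/3$ is less than 1. Thus $\|f\|<2R/3$ somewhere on the support of $P^1$. That support has diameter $O(\sigma)$, so for small $\sigma$ we have $\|f\|\le R$ on all of it. Integrating (5) over $0<t<R/2$ gives
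$$\int\|f\|\,dP^1\le2M+\lambda_y\epsilon/6.$$
Together with (4), this shows that $\mathsf{UD}(P^1\|Q)\ge V(P^1)-6M+\lambda_y\epsilon/2$.

Now $\epsilon\gtrsim h^\alpha$ and $M\lesssim\sigma^{1-\alpha}h^\alpha$, with constants independent of $\sigma$. We can therefore fix $\sigma$ and $c>0$, independently of $n$, so that
$$\mathsf{UD}(P^0\|Q)\le V(P^0)+ch^\alpha,\qquad\mathsf{UD}(P^1\|Q)\ge V(P^1)+5ch^\alpha.$$

*Step 2 – Reduction to testing.* We have
$$|V(P)-V(\bar P)|\le3\mathsf W_1(P,\bar P)+\lambda_x\mathsf{MMD}_\mathcal X(P,\bar P).$$
Both $h$ and $n^{-1/2}$ are $o(h^\alpha)$. By item 5 and Markov's inequality, for large $n$ and each $b$, we have $|V(P^b)-V(\bar P)|\le ch^\alpha$ with probability at least $7/8$.

Given an estimator $\widehat U$, guess $b$ by comparing it with $V(\bar P)+3ch^\alpha$. By item 3, the two error probabilities of this test sum to at least $3/4$. Hence
$$\sum_{b=0,1}\mathbb P\big(|\widehat U-\mathsf{UD}(P^b\|Q)|\ge ch^\alpha\big)\ge\tfrac34-\tfrac28=\tfrac12.$$
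The maximal risk is at least $ch^\alpha/4\gtrsim n^{-\alpha/d}$. Since $\sigma$ is fixed, item 4 bounds the densities by a constant. ∎

### A.3 Proof of Corollary 1

Minimizing the empirical loss attains the upper bound, by Proposition 1.

For the lower bound, suppose $Q$ is known, so that its sample can be simulated. Given a learning rule, estimate $\mathsf{UD}(P\|Q)$ by $\mathcal L_{P_n',Q}(\hat f,\hat g)$, where $P_n'$ comes from $n$ fresh observations. For fixed maps,
$$\mathbb E|\mathcal L_{P_n',Q}(f,g)-\mathcal L_{P,Q}(f,g)|\lesssim n^{-1/2},$$
because only bounded empirical means and a bounded V-statistic are involved. This estimator uses $2n$ observations, and its risk is at most the excess loss plus $O(n^{-1/2})$. Theorem 1 then bounds the maximal excess loss below by a multiple of $n^{-\alpha_y/d_x}$. The other term follows by symmetry. ∎

### A.4 Proof of Lemma 1

**(a)** Whatever the key, a group at level $j\ge1$ with share $s$ carries each label $\iota_j(s)+\text{constant}$ equally often. A group of leaves carries its share. Thus $\pi_u^0$ determines the multiset of pairs $(i(v),\pi_v^0)$ over the children of $u$. The claim follows by induction from the root.

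**(b)** Call the given labeling $\pi'$, and follow a uniformly random path from the root to a leaf. The labelings $\pi'$ and $\pi^1$ differ at the root. If the leaf belongs to the subtree, they agree there. In that case some edge $(u,v)$ of the path has $\pi'_u\ne\pi_u^1$ and $\pi'_v=\pi_v^1$. The two shares of $v$ then coincide, so $i(v)$ is a root of the nonzero polynomial $\pi'_u-\pi_u^1$. At level $j$ this has probability at most $2/q_j$, and $\sum_j2/q_j\le1/8$.

**(c)** Fix $S$. Call a group of leaves *exposed* if it meets $S$. Call a higher group exposed if at least two of the groups formed by its members' children are exposed.

We claim that if $G$ is not exposed, then the law of the observed letters below $G$ does not depend on its share. This is trivial at level 0. At a higher level, condition on $U_G$. The observations below the child groups are then independent. By induction, at most one of their laws depends on the corresponding share. That share is $U_G$ plus a fixed field element, so it is uniform. Averaging over $U_G$ proves the claim. Consequently, $\omega^0|_S$ and $\omega^1|_S$ have the same law unless a group at level $J-1$ is exposed.

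Suppose first that each leaf is included in $S$ independently with probability $p$. Let $p_j$ be the probability that a given group at level $j$ is exposed. Then $p_0\le q^{d-1}p\le(4q_1)^{-2d}$, and inductively
$$p_j\le\big(q_{j+1}^{d-1}q_j\,p_{j-1}\big)^2\le\big((2q_j)^d(4q_j)^{-2d}\big)^2=(8q_j)^{-2d}\le(4q_{j+1})^{-2d}.$$
Some group at level $J-1$ is therefore exposed with probability at most $q(4q)^{-2d}\le1/8$.

This event is increasing in $S$, and a $\mathrm{Bin}(N,p)$ variable is at least $\lfloor pN\rfloor$ with probability at least $1/2$. For a uniform set of any fixed size at most $pN$, the event thus has probability at most $1/4$.

**(d)** Condition on all keys at levels 2 and higher. Each letter is then a fixed element plus the key of its level-1 group. So the letters are uniform, and those below distinct level-1 groups are independent. Each such group has $q_2^{d-1}q^d\le(2q)^{2d}$ leaves below it. ∎

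### A.5 Proof of Proposition 2

We first check items 1, 3, 4 and 5. We then prove item 2, which is the main step.

#### A.5.1 Proof of Items 1, 3, 4 and 5

If $q_j=2^e$, then each of $2^{30},\dots,2^{e-1}$ occurs in the sequence both before and after index $j$. Hence $h_j/h$ and $\sigma/h_j$ are both at least $2^{30+\dots+(e-1)}$. Each $e$ occurs at most three times. For all fixed $k\ge0$ and $\eta>0$, it follows that
$$\sum_jq_j^k(h/h_j)^\eta+\sum_jq_j^k(h_j/\sigma)^\eta\le C_{k,\eta}.\tag{6}$$
In particular, $1\le Z\lesssim1$, and so
$$w_1\asymp1,\qquad w_J\asymp(h/\sigma)^\alpha\asymp n^{-\alpha/d}.\tag{7}$$

*Item 1.* The values of $f^\star$ on the two sides of a moat differ by at most its width. Interpolate across the moat linearly in the $\ell^\infty$ distance from its center. Outside the root cube $C$, put
$$f^\star(x)=\big(z_J+\min\{\mathrm{dist}(x,C),\sigma\}\big)e_1.$$
The resulting map is continuous, and is 1-Lipschitz on each of finitely many closed pieces covering $\mathbb R^d$. It is therefore 1-Lipschitz.

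Across any moat, the first coordinate of $f^\star$ drops by at least as much as the remaining coordinates move. Descending to a leaf core, where $f^\star=0$, we obtain
$$\|y\|\le2y_1\qquad\text{for all }y\in T.\tag{8}$$
Thus $f^\star$ takes values in $B(0,2\sigma)$, which lies in $\mathcal Y$ for small $\sigma$.

*Item 4.* The supports of $P^b$ and $Q$ lie in $B(0,d\sigma)$ and $B(0,2\sigma)$. By (P1), the density on a non-root plateau of level $j$ is at most
$$\frac{w_j}{N_{j-1}\beta_j^d}=\sigma^{-d}w_jq_j^{11d},$$
which is $O(\sigma^{-d})$ by (6). The root core and the anchor have volume $\gtrsim\sigma^d$. By (8), $\|f^\star\|\le h_j$ on plateaus of level $j$. Using (6) again,
$$\int\|y\|\,dQ\le\sum_jK_jw_jh_j+3w_J\sigma\lesssim h^\alpha\sum_jq_j^{\kappa+6}h_j^{1-\alpha}\lesssim\sigma^{1-\alpha}h^\alpha.$$

*Items 3 and 5.* Only the rings of level 1 depend on the word. Hence
$$P_\omega=\rho+\frac{K_1w_1}{N}\sum_{v\text{ leaf}}\rho_{v,\omega_v},$$
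where $\rho$ is a fixed measure and each $\rho_{v,a}$ is a probability measure on the cell of $v$.

Generate $n$ observations by first selecting their components. The set $S$ of selected leaves is independent of the word, has size at most $n\le pN$, and is uniform given its size. Given $(S,\omega|_S)$, the law of the sample does not depend on $b$. Item 3 follows from Lemma 1(c).

By Lemma 1(d), $\bar P:=\mathbb EP^b$ does not depend on $b$. Passing from $P^b$ to $\bar P$ moves mass only within cells of side at most $h$, so $\mathsf W_1(P^b,\bar P)\le\sqrt d\,h$. In the expansion of $\mathbb E\,\mathsf{MMD}_\mathcal X^2(P^b,\bar P)$, pairs of independent letters contribute zero. The other $O(N)$ pairs contribute $O(N^{-2})$ each. This proves item 5.

#### A.5.2 Proof of Item 2

Fix a value of $P^1$ and a map $f\in\mathcal F$, with first coordinate $f_1$. Write $\nu=f_\sharp P^1$ and $\epsilon=\mathsf{MMD}_\mathcal Y(\nu,Q)$. We assume $\epsilon\le c_0h^\alpha$ and reach a contradiction for a small constant $c_0$.

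The argument first discards the plateaus on which $f$ strays from $T$. On the others, $f$ can reach height zero only by following a valid labeling. Lemma 1(b) then leaves too little mass near the origin.

*Step 1 – Little mass is spoiled.* Call a plateau $\Pi$ of level $j$ and height $z$ *torn* if some $x\in\Pi$ satisfies
$$|f_1(x)-z|\le\beta_j/2\qquad\text{and}\qquad\mathrm{dist}(f(x),T)\ge\tau_j.$$
In that case, by (P1), the set $\Pi\cap B(x,\tau_j/2)$ carries a fraction $\gtrsim q_j^{-18d}$ of the mass of $\Pi$. Every point $y$ in its image has $y_1\le h_j$ and $\mathrm{dist}(y,T)\ge\tau_j/2$. We claim that $y$ belongs to
$$E_j:=\big\{y\in\mathcal Y:\ \mathrm{dist}(y,T)\ge q_j^{-19}\max(\|y\|,h_j)\big\}.$$
If $\|y\|\le4h_j$, this follows from $\tau_j=h_jq_j^{-18}$. Otherwise, the 3-Lipschitz function $y\mapsto\|y\|-2y_1$ is at least $\|y\|/2$ at $y$, and is nonpositive on $T$ by (8). So $\mathrm{dist}(y,T)\ge\|y\|/6$, which proves the claim.

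For $R=h_j,2h_j,4h_j,\dots$, consider the part of $E_j$ where $R\le\max(\|y\|,h_j)<2R$. Cover it by $O(q_j^{19d_y})$ balls of radius $q_j^{-19}R/2$ centered in that part. The doubled balls miss $T$. Applying (2) and summing over $R$ gives
$$\nu(E_j)\lesssim q_j^{19(d_y+1)}h_j^{-\alpha}\epsilon.$$
The torn plateaus of level $j$ therefore have total mass $O(q_j^{\kappa-1}h_j^{-\alpha}\epsilon)$.

The plateaus form a rooted tree, with moats as its edges. Call a plateau *spoiled* if it or one of its ancestors is torn. A plateau of level $j$ together with its descendants has at most $1/w_j$ times its own mass. This is clear for the root core. In every other case, these plateaus lie in one of $N_{j-1}$ disjoint cubes $C_v^+$ of equal mass. The total spoiled mass is thus
$$\lesssim\sum_jw_j^{-1}q_j^{\kappa-1}h_j^{-\alpha}\epsilon=Zh^{-\alpha}\epsilon\sum_jq_j^{-1}\lesssim c_0.$$
By (7), it is at most $w_1/8$ when $c_0$ is small.

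*Step 2 – A delayed descent cannot catch up.* Let $\Pi$ be an untorn plateau of level $j$ and height $z$. By (P2), its image is covered by the half-spaces $\{y_1>z+\beta_j/2\}$ and $\{y_1<z-\beta_j/2\}$, together with the balls $B(y,\tau_j)$ for $y\in T$ with $y_1=z$. These centers are $\beta_j$-separated, so the open sets are pairwise disjoint. Since $\Pi$ is connected, $f(\Pi)$ lies in just one of them. We call $\Pi$ *high*, *low*, or *pinned at $y$*, respectively.

The root core is not low. Indeed, (2) and (7) give
$$\nu\big(B(y_\star,\beta_J/4)\big)\ge w_J-A(\beta_J/8)^{-\alpha}\epsilon>0$$
for small $c_0$, because $\beta_J=\sigma q^{-12}$. So some point of the support of $P^1$ has $f_1>z_J+\sigma-\beta_J/4$. Every point of that support is within $\sigma+\beta_J/4$ of the root core. Hence $f_1>z_J-\beta_J/2$ somewhere on the root core.

Next, let $\Pi$ and its child $\Pi'$ be untorn, with heights $z$ and $z'$, and let $j$ be the level of $\Pi'$. There are $x\in\Pi$ and $x'\in\Pi'$ whose distance is the moat width, which is at most $z-z'+\beta_j/16$. Therefore
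$$f_1(x')-z'\ge f_1(x)-z-\beta_j/16.$$
If $\Pi$ is pinned, the right side exceeds $-\beta_j/2$ by (3), so $\Pi'$ is not low. If $\Pi$ is high, the right side exceeds $7\beta_j/16>\tau_j$, so $\Pi'$ is high.

Consequently, every unspoiled plateau is either high, or pinned along with all its ancestors.

*Step 3 – Pinned plateaus decode the word.* Let $\mathcal S$ be the set of nodes whose cores are pinned along with all their ancestor plateaus. It is empty or a subtree containing the root. The core of a node of $\mathcal S$ at level $j$ is pinned at a point $(z_j,a,a,0,\dots,0)$ with $a\in\xi_j(\Sigma_j)$. For $1\le j<J$, label the node by $\xi_j^{-1}(a)$. Label the root by 0, and each leaf $v\in\mathcal S$ by $\omega_v^1$.

We show that every edge $(u,v)$ of $\mathcal S$ is satisfied. Let $j$ be its level. Let $\zeta_t\in\mathbb R^2$ consist of the second and third coordinates of the point at which $\Pi_t$ is pinned. By (3), consecutive pinning points are at distance less than
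$$(D_t^2+\beta_j^2)^{1/2}+\frac{\beta_j^2}{2s_j}\le(D_t^2+4\beta_j^2)^{1/2}.$$
Their heights differ by exactly $D_t$, so $\|\zeta_t-\zeta_{t-1}\|<2\beta_j$.

By (P2), for $0<t<K_j$, the point $\zeta_t$ is the position at time $t$ of the walk of some edge in the planted construction with the same level and type. That edge may depend on $t$. In any case, the first coordinate of $\zeta_t$ lies in $2\beta_j\mathbb Z$ for $0\le t\le K_j/2$, so it is constant on this range. Likewise, the second coordinate is constant for $K_j/2\le t\le K_j$. Writing $\zeta_0=(a,a)$ and $\zeta_{K_j}=(a',a')$, we conclude that
$$\zeta_{K_j/2}=(a,a').$$

Thus some edge of $\pi^0$, of the same level and type, has endpoint codes $a$ and $a'$. Its index is $i(v)$, by the type. Its two labels equal those we assigned to $u$ and $v$. This holds by injectivity of $\xi$ at intermediate levels, by the type at a leaf, and by definition at the root. That edge is satisfied, and hence so is $(u,v)$.

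By Lemma 1(b), $\mathcal S$ contains at most $N/8$ leaves.

*Step 4 – Counting the mass near the origin.* A high plateau has $f_1>\beta_1/2$. By (P2), so does every pinned plateau other than a leaf core. By Step 2, the only regions that can contribute to $\nu(B(0,\beta_1/2))$ are the spoiled plateaus, the cores of leaves in $\mathcal S$, and the anchor. Each leaf core has mass $w_1/N$. For large $n$, (7) gives
$$\nu\big(B(0,\beta_1/2)\big)\le w_1/8+w_1/8+w_J\le w_1/2.$$

On the other hand, $Q(\{0\})=w_1$. Since $\beta_1=hq^{-11}$, inequality (2) yields
$$w_1/2\le A(\beta_1/4)^{-\alpha}\epsilon\lesssim c_0.$$
For small $c_0$ this contradicts $w_1\asymp1$. None of the restrictions on $c_0$ involves $\sigma$ or $n$, which completes the proof. ∎
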